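# Statistical Optimality of Frozen Sparse Attention at Every Context Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained transformer is applied to data sets of many sizes while its weights stay frozen. Known minimax guarantees for in-context regression choose a new network for each sample size, which leaves open whether one network can be consistent. We show that the answer depends on how attention is normalized. With softmax it is negative at every depth, and multiplying the scores by $\log n$ allows at best logarithmic rates. With sparsemax or entmax, a single frozen head is universally consistent. Moreover, one frozen sparse transformer attains the minimax rate, without logarithmic loss, simultaneously for all context lengths, all Hölder exponents up to a prescribed bound, and all intrinsic dimensions. No design density is needed.

## 1 Introduction

Networks such as TabPFN (Hollmann et al., 2023) are trained once and then receive a whole data set as input. Their weights no longer change, but the number $n$ of examples does. Such a network is an estimator in the classical sense, so we can ask whether it is consistent and how fast it converges.

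This paper answers both questions. The simplest network we consider is one sparse attention head. Given examples $\{X_i,Y_i\}_{i=1}^n$ and a query $x$, it returns

$$\widehat\eta(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w_i(x)=\big(h(x)^2-\|X_i-x\|^2\big)_+^q,\tag{1}$$

where $q>0$ is fixed and $h(x)>0$ is the number that makes the weights sum to one. This is a weighted nearest neighbor rule whose number of neighbors is set by the normalization.

Nagler (2023) studied frozen networks from this point of view. For a one-layer softmax transformer he showed that the variance vanishes, but that the network does not localize around the query, as a vanishing bias requires. His remedy lies outside the network: only the $k_n$ nearest examples are passed to it. Abedsoltan et al. (2024) obtain consistency through the Hilbert kernel estimate of Devroye et al. (1998), which uses a singular kernel and needs a design density.

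Rates for in-context regression were derived by Kim et al. (2024), Shen et al. (2025) and Ching et al. (2026). These works also analyze pretraining, but they select the network for the given $n$. The most economical of them, Ching et al. (2026), uses $\Theta(\log n)$ parameters and a density bounded above and below. Adaptation by softmax transformers is studied in arXiv:2612.17155. To our knowledge, no transformer with fixed weights has been shown to be universally consistent, or to be minimax optimal as $n$ grows.

Sparsemax and entmax are due to Martins and Astudillo (2016) and Peters et al. (2019). Softmax weights disperse on long inputs (Veličković et al., 2024), while entmax weights need not (Vasylenko et al., 2025). The kernel form (1) of sparse attention was identified by Santos et al. (2026).

We prove three things.

- No frozen softmax transformer is consistent for all smooth regression functions, whatever its depth.
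- The head (1) is consistent for every distribution with $\mathbb EY^2<\infty$. For Hölder exponent $q\le1$ it is within a constant of the best estimator on every individual design.
- One frozen sparse transformer adapts to higher smoothness and to the intrinsic dimension at the exact minimax rate.

## 2 Sparse Attention and Model Assumptions

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb E(Y\mid X=x)$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The risk of an estimator $T$ built from $n$ examples is $\mathcal R_n(T)=\mathbb E\|T-\eta\|_\mu^2$.

For $q>0$ and a vector of scores $s$, define

$$\pi_q(s)_i=(s_i-\tau)_+^q,$$

where $\tau$ is the unique threshold for which the entries sum to one. Up to a fixed rescaling of the scores, this is $\alpha$-entmax with $\alpha=1+1/q$. The usual choices are $q=1$ (sparsemax) and $q=2$ (1.5-entmax). Adding a constant to all scores does not change $\pi_q$. Hence a head that attends to the examples with query $(2x,-1)$, keys $(X_i,\|X_i\|^2)$ and values $Y_i$ computes (1).

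A *transformer* starts from the tokens

$$z_0=(x,0,1,0,0),\qquad z_i=\big(X_i,Y_i,0,1/i,(-1)^i\big),\quad 1\le i\le n,$$

padded with zeros. The third entry marks the query, and the last two form a positional code. Each of $L$ layers applies an attention block and then a gated feed-forward block (Shazeer, 2020):

$$z_j\leftarrow z_j+\sum_{\text{heads}}\sum_{i=0}^n\pi(s_j)_i\,W_V(z_i),\qquad s_{ji}=\langle W_Q(z_j),W_K(z_i)\rangle,$$

$$z_j\leftarrow z_j+W_3\big(W_1(z_j)\odot W_2(z_j)_+\big).$$

All maps $W$ are affine, and the output is one coordinate of token $0$. In a *softmax* transformer $\pi$ is the softmax. In a *sparse* transformer each head uses some $\pi_q$. A transformer is *frozen* if its depth, width and weights do not depend on $n$. Arithmetic is exact.

The following conditions are used only for rates.

- **A.1** Noise: $\mathrm{Var}(Y\mid X)\le\sigma^2$.
- **A.2** Smoothness $\beta>0$: for each $x\in[0,1]^d$ there is a polynomial $p_x$ of degree less than $\beta$, with coefficient vector of norm at most $A$, such that $|\eta(y)-p_x(y-x)|\le A\|y-x\|^\beta$ for all $y\in[0,1]^d$.
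- **A.3** Dimension $d_0\in[1,d]$: the support of $\mu$ lies in $[0,1]^d$ and, for every $r\le1$, is covered by at most $Ar^{-d_0}$ balls of radius $r$.

Hölder balls satisfy (A.2), and every distribution on the cube satisfies (A.3) with $d_0=d$ and a suitable $A$. For integer $d_0$, no estimator improves on the worst-case rate $n^{-2\beta/(2\beta+d_0)}$, even when $\mu$ is known to be uniform on a $d_0$-dimensional face (Stone, 1982).

## 3 Main Results

Theorem 1 is the negative result for softmax. Theorems 2 and 5 concern a single sparse head, and Theorem 8 gives the adaptive transformer. The lemmas are proved in the appendix.

### 3.1 Depth Does Not Rescue Softmax

Compare first the two normalizations for the scores $-\|X_i-x\|^2$. Softmax gives a Gaussian kernel rule whose bandwidth stays fixed, so its bias does not vanish. In (1), if $k$ examples carry most of the weight, the normalization forces $kh^{2q}\approx1$. For $q=\beta$ this says that the squared bias $h^{2\beta}$ matches the variance $1/k$.

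One might try to repair softmax by adding layers, or by multiplying the scores by $\log n$ (Chiang and Cholak, 2022; Nakanishi, 2025). Neither gives a polynomial rate.

**Theorem 1 (Lower Bound for Softmax).** *Let $T$ be a frozen softmax transformer with $L$ layers whose scores are multiplied by $\lambda_n\ge1$. Let $X$ be uniform on $[0,1]^d$ and $Y\in\{-1,1\}$. For all $\beta,A>0$ there is $c>0$ such that, for every $n$,*

$$\sup_{\eta\text{ satisfying (A.2)}}\mathcal R_n(T)\ge c\,\lambda_n^{-2\beta L}.$$

*If $\lambda_n$ is bounded, then $T$ is inconsistent either for $\eta\equiv0$ or for one fixed cosine function.*

*Proof.* We first use the length-independent Lipschitz property of softmax attention (cf. Edelman et al., 2022; Castin et al., 2024). A head returns a convex combination of its values. By induction over the layers, all tokens therefore lie in a ball whose radius does not depend on $n$.

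The derivative of softmax in direction $t$ has entries $\pi_i(t_i-\sum_l\pi_lt_l)$, so its $\ell_1$ norm is at most $2\|t\|_\infty$. Thus, if every token entering a layer moves by at most $\delta$, every token leaving it moves by at most $C\lambda_n\delta$. Moving each $X_i$ by at most $\delta$ within the cube then changes the output by at most $\Lambda\delta$, where $\Lambda=C'\lambda_n^L$ and $C'\ge1$.

Let $m=\lceil\Lambda\rceil$ and $\varepsilon=c_1m^{-\beta}$. Consider $\eta_0\equiv0$ and $\eta_1(x)=\varepsilon\cos(2\pi mx^{(1)})$, where $x^{(1)}$ is the first coordinate. For a small $c_1=c_1(\beta,A)\le1$, Taylor's theorem shows that both satisfy (A.2).

Under $\eta_1$ the label is a fair sign. Given $Y$, the first coordinate of $X$ has distribution function

$$F_Y(t)=t+\frac{Y\varepsilon\sin(2\pi mt)}{2\pi m}.$$

Replacing each $X_i^{(1)}$ by $F_{Y_i}(X_i^{(1)})$ turns a sample from $\eta_1$ into a sample from $\eta_0$. No point moves by more than $\varepsilon/(2\pi m)$, so the output moves by at most $\varepsilon/(2\pi)$. If $R_0,R_1$ are the two risks, the triangle inequality gives

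$$\frac{\varepsilon}{\sqrt2}=\|\eta_1-\eta_0\|_\mu\le\sqrt{R_0}+\sqrt{R_1}+\frac{\varepsilon}{2\pi}.$$

Hence $\max(R_0,R_1)\ge\varepsilon^2/16$. If $\lambda_n$ is bounded, use its supremum in $\Lambda$. Then $\eta_1$ does not depend on $n$, which proves the last claim. ∎

**Remark 1.** The same proof allows attention masks, any bounded positional code, and any locally Lipschitz token-wise maps, including layer normalization with a positive stabilizing constant. It also allows the weights to be retrained for each $n$ within a fixed bounded set.

### 3.2 A Single Sparse Head

We record three properties of (1). First,

$$w_i(x)\le h(x)^{2q},\qquad w_i(x)=0\ \text{ if }\ \|X_i-x\|\ge h(x).\tag{2}$$

Second, if $m\ge1$ covariates lie within distance $r$ of $x$, then $m(h(x)^2-r^2)_+^q\le1$, so

$$h(x)^2\le r^2+m^{-1/q}.\tag{3}$$

Third, $(h+\delta)^2-(r+\delta)^2\ge h^2-r^2$ whenever $r\le h$ and $\delta\ge0$. Moving the query by $\delta$ and enlarging the bandwidth by $\delta$ therefore decreases no weight, and

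$$h(x')\le h(x)+\|x'-x\|.\tag{4}$$

The next theorem shows that $h(x)^{2q}$ is, up to constants, the minimax risk of the observed design at $x$. Thresholded weights of a similar form were obtained by Sacks and Ylvisaker (1978) and Anava and Levy (2016) from minimizing bias-variance bounds.

**Theorem 2 (Optimality on Every Design).** *Let $q=\beta\in(0,1]$, and fix any $n\ge1$ and any points $x,X_1,\dots,X_n\in\mathbb R^d$. Let $\mathcal H$ be the class of functions with $|\eta(y)-\eta(y')|\le A\|y-y'\|^\beta$. If the responses are independent, with means $\eta(X_i)$ and variances at most $\sigma^2$, then*

$$\sup_{\eta\in\mathcal H}\mathbb E(\widehat\eta(x)-\eta(x))^2\le(A^2+\sigma^2)\,h(x)^{2\beta}.$$

*If the noise is $N(0,\sigma^2)$, every estimator $T$ satisfies*

$$\sup_{\eta\in\mathcal H}\mathbb E(T-\eta(x))^2\ge0.15\min(A,\sigma)^2\,h(x)^{2\beta}.$$

*Proof.* Write $h=h(x)$ and $r_i=\|X_i-x\|$. The usual bias-variance bound for weighted nearest neighbors (e.g., Belkin et al., 2018; Xing et al., 2018) is

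$$A^2\Big(\sum_iw_ir_i^\beta\Big)^2+\sigma^2\sum_iw_i^2.$$

By (2), it is at most $(A^2+\sigma^2)h^{2\beta}$.

For the lower bound, let $a=\min(A,\sigma)$ and $\eta_\pm(y)=\pm a(h-\|y-x\|)_+^\beta$. Both functions belong to $\mathcal H$. Since $(h-r)^2\le h^2-r^2$ for $0\le r\le h$,

$$\sum_i\eta_\pm(X_i)^2\le a^2\sum_iw_i\le\sigma^2.$$

Every test between the two Gaussian models thus has average error at least $P(N(0,1)>1)>0.15$. Apply this to the sign of $T$, and note that a wrong sign costs at least $a^2h^{2\beta}$. ∎

**Corollary 3.** *Under (A.1)–(A.3) with $q=\beta\le1$, we have $\mathcal R_n(\widehat\eta)=O(n^{-2\beta/(2\beta+d_0)})$.*

*Proof.* Let $m(x)$ count the covariates in the closed ball $B(x,r)$, where $r\le1$. By (3), $h^2\le d+1$ always, and $h^{2\beta}\le r^{2\beta}+1/m(x)$ when $m(x)\ge1$. Hence

$$h(x)^{2\beta}\le r^{2\beta}+\frac{d+1}{1+m(x)}.$$

As $m(x)$ is binomial, $\mathbb E(1+m(x))^{-1}\le1/(n\mu(B(x,r)))$. A cover by balls of radius $r/2$ gives $\int\mu(B(x,r))^{-1}d\mu(x)\le A(r/2)^{-d_0}$. Apply the upper bound of Theorem 2 conditionally on the covariates, and take $r=n^{-1/(2\beta+d_0)}$. ∎

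Without smoothness, we must rule out that one example influences too many queries. For $k$-NN this is the cone lemma of Stone (1977). Here the number of neighbors varies with the query, and the cone argument alone loses a factor $\log n$. Property (4) removes that factor.

**Lemma 4.** *Let $x_0,\dots,x_N\in\mathbb R^d$, with repetitions allowed, and let $p\ge1$. For $S\subset\{1,\dots,N\}$, let $w_0^S(x)$ be the weight of $x_0$ in (1) when the examples are the points with indices outside $S$. Then*

$$\sum_{j=1}^N\max_{|S|\le p}w_0^S(x_j)\le C(d,q,p).$$

**Theorem 5 (Universal Consistency).** *For every $q>0$ and every distribution on $\mathbb R^d\times\mathbb R$ with $\mathbb EY^2<\infty$, we have $\mathcal R_n(\widehat\eta)\to0$. If $Y$ is bounded, then also $\|\widehat\eta-\eta\|_\mu\to0$ almost surely.*

*Proof.* We use Stone's theorem (Stone, 1977; Györfi et al., 2002, Theorem 4.1). For probability weights that depend only on the covariates, it gives the first claim provided that, for every $\mu$:

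1. $\mathbb E\sum_iw_i(X)f(X_i)\le C\,\mathbb Ef(X)$ for all measurable $f\ge0$ and all $n$;
2. $\mathbb E\sum_iw_i(X)1\{\|X_i-X\|>a\}\to0$ for all $a>0$;
3. $\mathbb E\sum_iw_i(X)^2\to0$.

Almost surely $X$ lies in the support of $\mu$, so every ball around it receives infinitely many examples. By (3), $h(X)\to0$ almost surely. Conditions 2 and 3 follow from (2) and bounded convergence.

For condition 1, put $X_0=X$ and exchange $X_0$ with $X_i$ in the $i$th term. The left side becomes $\mathbb E\big[f(X_0)\sum_iw_0^{\{i\}}(X_i)\big]$, and Lemma 4 applies with $p=1$.

For the second claim, assume $|Y|\le1$ by scaling. Put $F=\|\widehat\eta-\eta\|_\mu^2$ and $V_i=\int w_i\,d\mu$. Deleting example $i$ can only raise the other weights, and it raises them by $w_i$ in total. It therefore changes $\widehat\eta(x)$ by at most $2w_i(x)$, and $F$ by at most $8V_i$.

The $i$th difference $\xi_i$ of the Doob martingale of $F$ is unchanged if we subtract from $F$ its value without example $i$. Thus $\|\xi_i\|_4\le16\|V_i\|_4$.

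Now $\mathbb EV_1^4=\mathbb E\prod_{l=1}^4w_1(X_{n+l})$. By exchangeability, any ordered four of the $n+3$ indices other than $1$ can serve as the queries. Summing over these choices, of which there are at least $n^4$, Lemma 4 gives $\mathbb EV_1^4\le C(d,q,4)^4n^{-4}$. By the inequalities of Burkholder and Minkowski,

$$\mathbb E(F-\mathbb EF)^4\le C\Big(\sum_i\|\xi_i\|_4^2\Big)^2=O(n^{-2}).$$

This is summable and $\mathbb EF\to0$, so $F\to0$ almost surely. ∎

**Remark 2.** Theorem 5 does not need tuned weights. Suppose the scores are $-\|\varphi(x)-\varphi(X_i)\|^2$ for any measurable embedding $\varphi$ into a Euclidean space. This covers cosine attention with tied queries and keys at any temperature. Applied to $\varphi(X)$, the theorem gives convergence to $\mathbb E(Y\mid\varphi(X))$, which equals $\eta(X)$ when $\varphi$ is injective.

### 3.3 Adaptation by One Transformer

In this section $x,X_i\in[0,1]^d$ and $|Y_i|\le1$, and all heads have $q\in\{1,2\}$. We first describe what such transformers can compute, in the spirit of the selection and aggregation programs of Weiss et al. (2021).

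An *array* $a=(a_0,\dots,a_n)$ assigns to each token a number that depends on $n$ and on the input. Below, $O(\cdot)$ refers to $n\to\infty$ and is uniform in the token and the input. We call $a$ *computable* if $a_j=O(n^k)$ for some $k$ and the following holds. For every $m$ there are an integer $p\ge0$ and a frozen sparse transformer that preserves the input coordinates and leaves

$$n^{-p}\big(a_j+O(n^{-m})\big)$$

in one coordinate of token $j$. The factor $n^{-p}$ is needed because the tokens of a frozen transformer are bounded.

**Lemma 6.**

1. *The input coordinates, the index $j$, and the constant arrays given by a fixed real number, by $n$, by $1/n$ or by a coordinate of $x$ are computable.*
2. *If $a,b$ are computable, so are $a+b$, $ab$ and $a_+$. So is $1/b$, provided that all $b_j\ge1$ for large $n$.*
3. *If $a$ is a finite vector of computable arrays and $P,P'$ are polynomials, then $j\mapsto\sum_{i=1}^nP(a_j,a_i)_+^2\,P'(a_j,a_i)$ is computable.*
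4. *If $a$ is computable and $|a_0|\le1$, some frozen sparse transformer has output in $[-1,1]$ equal to $a_0+O(1/n)$.*

Part 3 also permits counting, because

$$\chi(t)=\tfrac12\big\{(2t+2)_+^2-2(2t+1)_+^2+(2t)_+^2\big\}\tag{5}$$

equals $0$ for $t\le-1$ and $1$ for $t\ge0$.

Next fix an integer $\bar\beta\ge1$. Let $U(y)$ be the vector of monomials of degree less than $\bar\beta$, with first entry $1$. For a bandwidth $h\in(0,1]$, put $U_i=U(X_i-x)$ and $K_i=(1-\|X_i-x\|^2/h^2)_+^2$, and define

$$G=I+\sum_iK_iU_iU_i^\top,\qquad f(x)=\operatorname{clip}\Big(e_1^\top G^{-1}\sum_iK_iU_iY_i\Big).\tag{6}$$

Here $e_1$ is the first unit vector and clip is the projection onto $[-1,1]$. The following bound needs no density.

**Lemma 7.** *Assume (A.3), and let $\eta_0$ be any function satisfying (A.2) with $\beta\le\bar\beta$. The estimator (6), computed from $N$ examples, satisfies*

$$\mathbb E\|f-\eta\|_\mu^2\le C_0\|\eta-\eta_0\|_\mu^2+C\Big(h^{2\beta}+\frac{h^{-d_0}}N\Big),$$

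*where $C_0=C_0(d,\bar\beta)$ and $C=C(d,\bar\beta,A)$.*

It remains to choose $h$. Ordinary validation evaluates every candidate at every validation point, whereas a token of fixed width evaluates only a bounded number of them. We therefore give each pair of candidates its own block of tokens.

**Theorem 8 (Adaptive Rate-Optimality).** *For every $d$ and $\bar\beta$ there is a frozen sparse transformer $T$ such that $\mathcal R_n(T)\to0$ for every distribution on $[0,1]^d\times[-1,1]$. If moreover (A.2) and (A.3) hold for some $\beta\in(0,\bar\beta]$, $d_0\in[1,d]$ and $A$, then for all $n\ge1$,*

$$\mathcal R_n(T)\le C(d,\bar\beta,A)\,n^{-2\beta/(2\beta+d_0)}.$$

*Proof.* The output will lie in $[-1,1]$, so we may assume that $n$ exceeds a constant depending on $d$ and $\bar\beta$.

*The estimator.* Let

$$k=6(2\bar\beta+1),\qquad M=\lfloor n^{1/k}\rfloor,\qquad B=\lfloor n/(2M^2)\rfloor.$$

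Split the first $M^2B$ examples into consecutive blocks of size $B$, labeled lexicographically by $(u,v)\in\{1,\dots,M\}^2$. At least $n/2$ examples remain. Let $f_u$ be the estimator (6) computed from them with bandwidth $u^{-k}$.

Let $\Delta_{uv}$ be the average of $(Y_j-f_u(X_j))^2-(Y_j-f_v(X_j))^2$ over block $(u,v)$. With all sums running over $\{1,\dots,M\}$, define

$$\Gamma_u=\sum_v(\Delta_{uv})_+,\qquad\omega_u=\Big(1-n^2\sum_v(\Gamma_u-\Gamma_v)_+^2\Big)_+,\qquad\bar f=\frac{\sum_u\omega_uf_u}{\sum_u\omega_u}.$$

A minimizer of $\Gamma_u$ has $\omega_u=1$, so the denominator is at least one. Also, $\omega_u>0$ implies $\Gamma_u\le\min_v\Gamma_v+1/n$.

*Its risk.* Condition on the examples used to build the $f_u$, and write $R_u=\|f_u-\eta\|_\mu^2$. Each term of $\Delta_{uv}$ has mean $R_u-R_v$. Its absolute value is at most $4|f_u-f_v|(X_j)$, so its variance is at most $32(R_u+R_v)$. Hence, with $0/0=0$,

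$$Z=\max_{u,v}\frac{|\Delta_{uv}-(R_u-R_v)|}{\sqrt{R_u+R_v}}\quad\text{satisfies}\quad\mathbb EZ^2\le\frac{32M^2}B.$$

Let the index $o$ minimize $R_u$. For any $v$, writing $t=R_v-R_o\ge0$,

$$\Delta_{ov}\le-t+Z\sqrt{2R_o+t}\le Z\sqrt{2R_o}+Z^2/4.$$

Summing over $v$ gives $\Gamma_o\le R_o+M^2Z^2$. If $\omega_u>0$, then

$$R_u-R_o-Z\sqrt{2R_u}\le\Delta_{uo}\le\Gamma_u\le\Gamma_o+1/n.$$

Since $Z\sqrt{2R_u}\le R_u/2+Z^2$, it follows that $R_u\le4R_o+4M^2Z^2+2/n$. The weights $\omega_u$ do not depend on the query, so by convexity the same bound holds for $\|\bar f-\eta\|_\mu^2$. Therefore

$$\mathcal R_n(\bar f)\le4\min_u\mathbb ER_u+O(M^6/n).$$

The remainder is small enough, since $M^6/n\le n^{-2\bar\beta/(2\bar\beta+1)}\le n^{-2\beta/(2\beta+d_0)}$.

Put $h_*=n^{-1/(2\beta+d_0)}\ge1/n$. The index $u=\lfloor h_*^{-1/k}\rfloor$ lies in $\{1,\dots,M\}$, and its bandwidth lies in $[h_*,2^kh_*]$. By Lemma 7, for every $\eta_0$ satisfying (A.2),

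$$\mathcal R_n(\bar f)\le4C_0\|\eta-\eta_0\|_\mu^2+Cn^{-2\beta/(2\beta+d_0)}.\tag{7}$$

Taking $\eta_0=\eta$ gives the rate. For an arbitrary distribution, take $d_0=d$ and $\beta=1$ in (7). Lipschitz functions are dense in $L^2(\mu)$, so $\mathcal R_n(\bar f)\to0$.

*Its implementation.* We apply Lemma 6 repeatedly. By (5), each token can count the indices $i$ at which an integer-valued polynomial of computable arrays is nonnegative. This gives $M=\#\{i:i^k\le n\}$, and $\lfloor a/b\rfloor=\#\{i:ib\le a\}$ for integers $0\le a\le n$ and $b\ge1$.

Thus $B$, the block number $\lfloor(j-1)/B\rfloor$ of token $j$, and its label $(u_j,v_j)$ are computable. Indicators of index ranges are values of $\chi$, and we insert them as factors to restrict sums. Equality of integers is tested by $(1-(a-b)^2)_+^2$.

Suppose token $j$ has a computable point $y_j$ and a computable integer $u_j$. The sums in (6), at query $y_j$ and bandwidth $u_j^{-k}$, have the form of part 3 with $P=1-u_j^{2k}\|X_i-y_j\|^2$. Since $\det G\ge1$, Cramer's rule and part 2 show that $f_{u_j}(y_j)$ is computable.

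Each validation token $j$ now computes $f_{u_j}(X_j)$ and $f_{v_j}(X_j)$. A sum over the tokens with the same block number gives it $\Delta_{u_jv_j}$. Each token $u\in\{1,\dots,M\}$ then computes

$$\Gamma_u=\frac1B\sum_{i\le M^2B}1\{u_i=u\}(\Delta_{u_iv_i})_+,$$

followed by $\omega_u$ and $f_u(x)$. Two more sums and a reciprocal give $\bar f(x)$ at token $0$. By part 4, a frozen sparse transformer outputs $\bar f(x)+O(1/n)$. The construction depends only on $d$ and $\bar\beta$. ∎

## 4 Conclusion and Discussion

Whether a frozen transformer keeps learning from a growing context depends on its normalization. Softmax attention has a sensitivity that is bounded uniformly in the length, and this rules out consistency. Sparse attention narrows its window as examples accumulate. One head is then universally consistent, and finitely many layers are adaptively minimax optimal.

Several questions remain. Theorem 8 is an existence result in exact arithmetic, and we do not show that pretraining finds its weights. For the single head this matters less, since by Remark 2 every injective tied embedding is consistent.

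The adaptive construction also uses a positional code, bounded responses and an upper bound on the smoothness. It would be useful to know whether a permutation invariant network can match it, and whether a fixed depth can serve all $\beta$ at once.

## References

Abedsoltan, A., Radhakrishnan, A., Wu, J., and Belkin, M. (2024), "Context-scaling versus task-scaling in in-context learning," arXiv preprint.

Anava, O. and Levy, K. (2016), "k\*-nearest neighbors: From global to local," *NeurIPS*.

Belkin, M., Hsu, D., and Mitra, P. (2018), "Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate," *NeurIPS*.

Castin, V., Ablin, P., and Peyré, G. (2024), "How smooth is attention?" *ICML*.

Chiang, D. and Cholak, P. (2022), "Overcoming a theoretical limitation of self-attention," *ACL*.

Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W. G., and Samworth, R. J. (2026), "Efficient and minimax-optimal in-context nonparametric regression with transformers," arXiv preprint.

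Devroye, L., Györfi, L., and Krzyżak, A. (1998), "The Hilbert kernel regression estimate," *Journal of Multivariate Analysis*, 65.

Edelman, B., Goel, S., Kakade, S., and Zhang, C. (2022), "Inductive biases and variable creation in self-attention mechanisms," *ICML*.

Forster, J. and Warmuth, M. (2002), "Relative expected instantaneous loss bounds," *Journal of Computer and System Sciences*, 64.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Hollmann, N., Müller, S., Eggensperger, K., and Hutter, F. (2023), "TabPFN: A transformer that solves small tabular classification problems in a second," *ICLR*.

Kim, J., Nakamaki, T., and Suzuki, T. (2024), "Transformers are minimax optimal nonparametric in-context learners," *NeurIPS*.

Martins, A. and Astudillo, R. (2016), "From softmax to sparsemax: A sparse model of attention and multi-label classification," *ICML*.

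Nagler, T. (2023), "Statistical foundations of prior-data fitted networks," *ICML*.

Nakanishi, K. M. (2025), "Scalable-softmax is superior for attention," arXiv preprint.

Peters, B., Niculae, V., and Martins, A. (2019), "Sparse sequence-to-sequence models," *ACL*.

Sacks, J. and Ylvisaker, D. (1978), "Linear estimation for approximately linear models," *Annals of Statistics*, 6.

Santos, S., Gonçalves, N., McNamee, D. C., Treviso, M., and Martins, A. (2026), "Sparse attention as compact kernel regression," arXiv:2601.22766.

Shazeer, N. (2020), "GLU variants improve transformer," arXiv preprint.

Shen, Z., Hsu, A., Lai, R., and Liao, W. (2025), "Understanding in-context learning on structured manifolds: Bridging attention to kernel methods," arXiv preprint.

"Softmax transformers adaptively learn heterogeneous functions in in-context nonparametric regression" (2026), arXiv:2612.17155.

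Stone, C. J. (1977), "Consistent nonparametric regression," *Annals of Statistics*, 5.

Stone, C. J. (1982), "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10.

Vasylenko, P., et al. (2025), "Long-context generalization with sparse attention," arXiv preprint.

Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. (2024), "Softmax is not enough (for sharp out-of-distribution)," arXiv preprint.

Weiss, G., Goldberg, Y., and Yahav, E. (2021), "Thinking like transformers," *ICML*.

Xing, Y., Song, Q., and Cheng, G. (2018), "Statistical optimality of interpolated nearest neighbor algorithms," arXiv:1810.02814.

## Appendix A. Proof of Lemma 4

Let $h^S$ be the bandwidth computed without the indices in $S$. Put

$$r_j=\|x_j-x_0\|,\qquad W_j=\max_{|S|\le p}w_0^S(x_j),\qquad H=\max_{|S|\le p}h^S(x_0).$$

The point $x_0$ is never removed, so $0<H\le1$ by (3). By (4), $h^S(x_j)\le r_j+H$, and hence

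$$W_j\le(2r_jH+H^2)^q.\tag{8}$$

*Near points.* Take $S$ attaining $H$. The query $x_0$ gives weight at least $(3H^2/4)^q$ to each $j\notin S$ with $r_j\le H/2$. So at most $p+(3H^2/4)^{-q}$ indices have $r_j\le H/2$. By (8), each has $W_j\le(2H^2)^q$. Together they contribute at most $2^qp+(8/3)^q$.

*Counting far points.* For $R\le1$, let $N(R)$ count the indices with $r_j>R$ and $W_j>0$. Cover $\mathbb R^d$ by $\gamma_d$ cones with apex $x_0$, such that any two directions in one cone have cosine at least $3/4$.

In a given cone, let $j$ be the farthest counted index, and choose $S$ with $w_0^S(x_j)>0$. Then $h^S(x_j)>r_j$. Every counted index $l$ in that cone satisfies

$$h^S(x_j)^2-\|x_j-x_l\|^2>r_j^2-\|x_j-x_l\|^2\ge\tfrac32r_jr_l-r_l^2>R^2/2.$$

Each such $l\notin S$ thus receives weight more than $(R^2/2)^q$ from the query $x_j$. The cone contains at most $p+(2/R^2)^q$ counted indices, so

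$$N(R)\le C_1R^{-2q},\qquad C_1=\gamma_d(p+2^q).$$

*Summing over shells.* Since $W_j\le1$, the indices with $r_j>1$ contribute at most $N(1)\le C_1$. Every index with $H/2<r_j\le1$ lies in a shell $R<r_j\le2R$, where $R=2^{m-1}H<1$ and $m\ge0$. There (8) gives $W_j\le(6RH)^q$. The shell contributes at most

$$C_1(6H/R)^q=C_112^q2^{-mq},$$

which is summable in $m$. ∎

## Appendix B. Proof of Lemma 6

Each new quantity is written to a fresh coordinate, so constructions can be run in sequence. A feed-forward block computes affine maps, positive parts and the product $ab=ab_+-a(-b)_+$ exactly.

### B.1 Constants, Sums and Products

A sparsemax head with score $1$ on token $0$ and score $0$ elsewhere puts all its weight on token $0$. It copies $x$ to every token. With score $-1$ on token $0$ instead, it averages uniformly over $i=1,\dots,n$. The average of $(2/i-1)_+$ is $1/n$, so every token can hold $1/n$ exactly. The array $n$ is represented by the constant $1$ with $p=1$.

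Multiplication by $1/n$ lets us raise any exponent $p$ at will. We can therefore equalize exponents and add. Products and positive parts are compatible with the scaling.

These operations, and the sum in part 3, have Lipschitz constants polynomial in $n$ on polynomially bounded arguments. Any required accuracy is thus reached by computing the arguments with a larger $m$.

### B.2 Pairwise Sums

By expanding the polynomials, it suffices to compute $\sum_i\langle u_j,v_i\rangle_+^2b_i$ for computable $u,v,b$. By B.1, we may replace these arrays by sufficiently accurate approximations, and treat $n^{-p}u$, $n^{-p}v$ and $n^{-p}b$ as stored exactly. Using the query marker, set the stored $v_0$ and $b_0$ to zero.

Let $t_{ji}=\langle u_j,v_i\rangle$ and $\theta=n^{-2p}$. Choose $k$ such that $|t_{ji}|\le n^k$ for large $n$. We may increase $p$ without changing $k$.

Use a head with $q=2$, scores $s_{j0}=1$ and $s_{ji}=\theta t_{ji}$ for $i\ge1$, and values $n^{-p}b_i$. Its threshold solves

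$$(1-\tau)_+^2+\sum_{i=1}^n(\theta t_{ji}-\tau)_+^2=1.$$

The first term forces $\tau\ge0$. The sum is then at most $n^{2k+1}\theta^2$, which is less than one for large $p$. Hence $\tau<1$ and

$$\tau\le1-(1-\tau)^2\le n^{2k+1}\theta^2.$$

The head returns

$$n^{-5p}\sum_{i=1}^n(t_{ji}-\tau/\theta)_+^2\,b_i,\qquad0\le\tau/\theta\le n^{2k+1-2p}.$$

Taking $p$ large gives any polynomial accuracy, which proves part 3.

### B.3 The Index and Reciprocals

For $1\le j<i\le n$ we have $1/i-1/j\le-n^{-2}$. By (5), for $j\ge1$,

$$j=\sum_{i=1}^n\chi\big(n^2(1/i-1/j)\big).$$

The query marker sets the value at token $0$ to zero. This completes part 1.

For $b\ge1$, the array

$$\rho(b)=\frac3n\sum_{i=1}^n\Big(1-\frac{b(i-1)}n\Big)_+^2$$

is computable. It is a left Riemann sum of the nonincreasing function $3(1-bt)_+^2$, whose integral over $[0,1]$ is $1/b$. Therefore $1/b\le\rho(b)\le1/b+3/n$, and

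$$1\le b\rho(b)\le1+3b/n.$$

If $b=O(n^k)$, iterate the map $b\mapsto b\rho(b)$ a total of $k+1$ times. The product $g$ of the factors $\rho$ is computable, and $gb=1+O(1/n)$. For every $m$,

$$\frac1b=g\sum_{l=0}^{m-1}(1-gb)^l+O(n^{-m}).$$

So $1/b$ is computable, which completes part 2.

### B.4 Removing the Scale

Let $\epsilon_i=(-1)^i$. Its average $\bar\epsilon\in\{0,-1/n\}$ is available to every token by B.1. Suppose token $0$ holds a number $c$ with $n|c|\le2/3$, where $n\ge3$.

Let token $0$ apply sparsemax with score $-3$ on itself, scores $c\epsilon_i$ on the examples, and values $\epsilon_i-\bar\epsilon$. The numbers $1/n+c(\epsilon_i-\bar\epsilon)$ are positive and sum to one. They are therefore the weights of the examples, and token $0$ gets weight zero. The head returns

$$c\sum_{i=1}^n(\epsilon_i-\bar\epsilon)^2=nc\,(1-\bar\epsilon^2).$$

Start from $c=\frac12n^{-p}(a_0+O(1/n))$ and apply $p$ such heads in turn. For large $n$, the condition $n|c|\le2/3$ holds at every step. The result is

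$$\tfrac12(1-\bar\epsilon^2)^p\big(a_0+O(1/n)\big)=\tfrac12a_0+O(1/n).$$

Doubling and clipping proves part 4. ∎

## Appendix C. Proof of Lemma 7

We apply the leverage and exchangeability argument of Forster and Warmuth (2002) cell by cell. Let $\tilde f$ be (6) before clipping, and let $\delta=\eta-\eta_0$. Since $|\eta|\le1$,

$$(f-\eta)^2\le2(\tilde f-\eta_0)^2+2\delta^2.\tag{9}$$

Fix the covariates and the query $x$. Put $g=G^{-1}e_1$ and $\kappa=e_1^\top g>0$, so that

$$\kappa=g^\top Gg=\|g\|^2+\sum_iK_i(g^\top U_i)^2.\tag{10}$$

Let $\vartheta$ be the coefficient vector of the polynomial $p_x$ for $\eta_0$. Then $\vartheta_1=\eta_0(x)$ and $\|\vartheta\|\le A$. Write $Y_i=\vartheta^\top U_i+\rho_i+\zeta_i$, where the noise $\zeta_i=Y_i-\eta(X_i)$ has variance at most one. Whenever $K_i>0$,

$$|\rho_i|\le b_i:=Ah^\beta+|\delta(X_i)|.$$

From (6),

$$\tilde f(x)-\eta_0(x)=-g^\top\vartheta+\sum_iK_i(g^\top U_i)(\rho_i+\zeta_i).$$

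By Cauchy–Schwarz and (10), the squared mean is at most $\kappa(A^2+\sum_iK_i\rho_i^2)$. As $K_i\le1$, the variance is at most $\kappa$. The conditional second moment is thus at most

$$\kappa\Big(1+A^2+\sum_{i:\|X_i-x\|\le h}b_i^2\Big).\tag{11}$$

Partition $\mathbb R^d$ into grid cubes of diameter $h/2$, and count the query as an additional point of the sample. Define the leverage of a point $y$ as

$$\sup_P\frac{P(y)^2}{\sum_{y'}P(y')^2}.$$

Here $y'$ runs over the points in the cube of $y$, with multiplicity, and $P$ runs over the polynomials of degree less than $\bar\beta$ with nonzero denominator. The leverages in one cube are the diagonal entries of an orthogonal projection. They sum to at most $J$, the length of the vector $U$.

Take $P(y)=g^\top U(y-x)$. Then $P(x)=\kappa$ and $P(x)^2\le\|g\|^2$. Every example in the cube of $x$ has $K_i\ge9/16$. By (10), the denominator for this $P$ is at most $2\kappa$. Hence $\kappa$ is at most twice the leverage of $x$.

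The $N+1$ points are exchangeable, so we may average (11) over which of them is the query. This gives

$$\mathbb E\|\tilde f-\eta_0\|_\mu^2\le\frac{2J}{N+1}\,\mathbb E\sum_{Q\text{ occupied}}\Big(1+A^2+\sum_{i:\operatorname{dist}(X_i,Q)\le h}b_i^2\Big),$$

where $Q$ runs over the cubes and $i$ over all $N+1$ points. By (A.3), at most $C_dAh^{-d_0}$ cubes are occupied. Each point lies within distance $h$ of at most $C_d$ cubes. The right side is therefore at most

$$2JC_d\Big(\frac{A(1+A^2)h^{-d_0}}{N+1}+2A^2h^{2\beta}+2\|\delta\|_\mu^2\Big).$$

Together with (9), this proves the lemma. ∎
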